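\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\predf}{\operatorname{pred}}
\newcommand{\succf}{\operatorname{succ}}
\newcommand{\algo}[1]{\textsf{\textup{#1}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\title{Faithful Evaluation of Integer Polynomials\\
at Floating Point Arguments in Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p$ be a polynomial of degree $n<2^b$ with $b$-bit integer coefficients,
and let $x$ be a binary floating point number with a $b$-bit numerator and
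denominator. We prove that the sign of $p(x)$, and $p(x)$ correctly rounded
to at most $b$ bits, can be computed in $O(\M(nb))$ bit operations, where
$\M$ is the cost of integer multiplication. The condition number is
arbitrary. The classic bound, obtained through the exact value, is
$O(\M(nb)\log n)$. We also give an adaptive algorithm. For floating point
data of precision $t$ with exponents $O(t)$ and $n<2^t$, it returns a
faithful result in $O(n\log(2\kappa)+\log t)$ floating point operations.
Here $\kappa$ is one plus the number of words lost to cancellation, capped
at $n$. Both results come from an error free transformation that splits the
value of a polynomial into a high part and a low part, each the value of a
polynomial of half the degree. The results are asymptotic and no
implementation is reported.
\end{abstract}

%======================================================================
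\section{Introduction}
%======================================================================
\subsection{Motivation}

With unit roundoff $\uu=2^{-t}$, Horner's rule evaluates a polynomial $p$ of
degree $n$ with a relative error of up to about $2n\uu\cond(p,x)$. The
compensated Horner algorithm corrects this error to first order. Langlois and
Louvet~\cite{LL} proved that its result is \emph{faithful}, that is, one of
the floating point neighbours of $p(x)$, as soon as
\[
\cond(p,x)\lesssim\frac{1}{8n^2\uu}
\]
and no underflow occurs. They also gave a running test for faithfulness.
Their paper ends by asking for an adaptive algorithm that is faithful for
every condition number, and for a treatment of subnormal results.

Exact arithmetic always gives a faithful result, so the question is really
one of cost. Suppose that cancellation destroys about $\kappa$ words of $t$
bits. Even for data of moderate magnitude, $\kappa$ can be of order $n$
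(Remark~\ref{rem:illcond}). How much work is needed to recover the first
word that survives?

The compensated algorithms in $K$-fold precision~\cite{GLL,CG}, like
Horner's rule in multiple precision, spend at least of the order of $n\kappa$
flop (floating point operations). Binary splitting computes the exact value
in $O(\M(N)\log n)$ bit operations, where $N$ is the size of the data and
$\M(N)$ is the cost of multiplying $N$-bit integers~\cite{Ber,BZ}. Its
truncated form~\cite{Mez}, applied to blocks of $\kappa$ coefficients, takes
$O(n\log^2(2\kappa))$ flop on data of moderate magnitude. The extra logarithm
is the one of radix conversion; for conversion problems of this kind,
van der Hoeven~\cite{vdH} reduces it by a doubly logarithmic factor. Other
work either assumes a bound on the condition number~\cite{LR} or gives a
relative error proportional to it~\cite{IM}. To our knowledge, no better
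general bound was known even for the sign of $p(x)$.

We show that the conversion can be avoided. Let the coefficients of $p$, and
the numerator and denominator of the floating point number $x$, be $b$-bit
integers, with $t\le b$ and $n<2^b$. Then the sign and the correctly rounded
value of $p(x)$ cost
\begin{equation}\label{eq:intro1}
O(\M(nb))\quad\mbox{bit operations,}
\end{equation}
whatever the condition number (Theorem~\ref{thm:main} in
Section~\ref{sec:apriori}). Any other rational $x$ needs in addition
extended gcd computations on $O(b)$-bit integers. Thus faithful polynomial
evaluation, like division and square root, is equivalent to multiplication
as a function of the data size (Remark~\ref{rem:optimal}). With
$\M(N)=N\log N$ and $n$ polynomial in $b$, the bound~(\ref{eq:intro1}) has
the same order as the cost of the \emph{uncompensated} Horner rule in
precision $b$.

We then give an adaptive algorithm (Theorem~\ref{thm:adaptive} in
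Section~\ref{sec:dynamic}). On floating point data with $n\uu<1$ it returns
a faithful result, subnormal or not, in
\begin{equation}\label{eq:intro2}
O(\rho\,n\log(2\rho\kappa)+\log t)\quad\mbox{flop.}
\end{equation}
Here $\kappa\le n$, and $\rho$ measures the spread of the exponents; both are
defined below. We have $\rho=O(1)$ when the exponents are $O(t)$, and
$\rho<41$ for all finite double precision data. For bounded $\rho$, the cost
per coefficient grows at most like $\log\log\cond(p,x)$.

The method keeps every long number in base $x$, that is, as a polynomial
with small coefficients. The difficulty is that this representation does not
show the magnitude of a number. We resolve it with an error free
transformation that separates the high and low halves of a value without
computing either in binary (Theorem~\ref{thm:split} in
Section~\ref{sec:eft}). A faithful result needs only one of the two halves,
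so the recursion has a single branch.

Several ingredients are borrowed. The digit system is, up to scaling and
reversal, the rational base system of Akiyama, Frougny and
Sakarovitch~\cite{AFS}. Computing with small polynomials that stand for
their values is the principle of polynomial modular number
systems~\cite{BIP}. Division from the least significant end is Hensel
division~\cite{Jeb,BZ}. Error free transformations (EFT) are used in the
sense of~\cite{ORO}, and increasing the precision until a test succeeds is
the strategy of geometric filters~\cite{She}. Our contribution is the
splitting, the search built on it, and the resulting bounds.

\subsection{Notations}

We write $\F$ for the binary floating point numbers of precision $t\ge2$,
subnormal numbers included, and $\fl$ for rounding to nearest. We put no
upper limit on the exponent of a result, since IEEE-754 decides overflow from
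the value rounded in this way. A number $r\in\F$ is a faithful rounding of a
real $z$ if $\predf(r)<z<\succf(r)$, where $\predf(r)$ and $\succf(r)$ are
the neighbours of $r$ in $\F$.

Let $p=\sum_{i=0}^n a_iX^i\in\Z[X]$ with $n\ge1$, and let $x=x_1/x_2$ be
rational. We say that $(p,x)$ has \emph{size} $b$ if
\begin{equation}\label{eq:size}
|a_i|<2^b,\qquad |x_1|,|x_2|\le 2^b,\qquad n<2^b,\qquad t\le b .
\end{equation}
With $\widetilde p(x)=\sum|a_i||x|^i$, we set
\begin{equation}\label{eq:kappa}
\cond(p,x)=\frac{\widetilde p(x)}{|p(x)|},\qquad
\kappa=\min\Bigl\{n,\ 1+\frac{\log_2\cond(p,x)}{b}\Bigr\},
\end{equation}
where $\cond(p,x)=\infty$ if $p(x)=0$.

By \emph{floating point data} we mean coefficients and an argument in $\F$,
with $n\uu<1$. Call $\lfloor\log_2|z|\rfloor$ the exponent of $z\ne0$. Let
$\Delta$ be the larger of two quantities: the absolute value of the exponent
of $x$ (zero if $x=0$), and the largest difference between exponents of
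nonzero coefficients. After scaling $p$ by a power of two, such data have
size $b=t+\Delta$. We put $\rho=b/t$. The scaling is undone just before the
final rounding. In double precision $\Delta\le2097$, so $\rho<41$.

We use two cost models, with word length $w$.
\begin{itemize}
\item In the \emph{bit model} (multitape Turing machines), $w=1$ and $\M(N)$
is any bound for the cost of an $N$-bit product such that $\M(N)/N$ is
nondecreasing and $\M(2N)=O(\M(N))$. One may take $\M(N)=O(N\log N)$
\cite{HH}. A recent preprint~\cite{OAI} lowers the exponent of the logarithm
slightly; none of our proofs depends on it.
\item In the \emph{flop model}, used for floating point data, we count the
four operations, comparisons, rounding to an integer, \algo{logB},
\algo{scaleB} and index operations. Constants that depend only on the format
are free. As in the IEEE-754 formats, the exponent range contains $[-t,t]$
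and $\Delta\le2^t$. Integers are stored with digits of $w=\lfloor t/2\rfloor$
bits, so an operation on digits costs $O(1)$ flop. Two integers of
$D\le2^{O(t)}$ digits are multiplied in $O(D\log(2D))$ flop by a complex FFT
with $O(t)$-bit entries \cite[\S4.3.3]{Knu}.
\end{itemize}
In both models we may therefore take
\begin{equation}\label{eq:M}
\M(N)=O\bigl((N/w)\log(2N/w)\bigr)\qquad(N\ge w).
\end{equation}
We use the following classic facts~\cite{BZ}. A division with remainder of
$N$-bit integers costs $O(\M(N))$, and an extended gcd costs
$O(\M(N)\log N)$. By Kronecker substitution, a product of two polynomials of
degree at most $d\ge1$ with $O(\lambda)$-bit coefficients costs
$O(\M(d\lambda))$ if $\log d=O(\lambda)$ and $\lambda\ge w$. No implied
constant depends on $n$, $b$ or $t$.

%======================================================================
\section{From Horner to an error free splitting}\label{sec:eft}
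%======================================================================
We first move the argument to a fraction $\xi=m/q$ with $|\xi|<1$ and $q$
large. We then describe exact arithmetic in base $\xi$, and finally the
splitting.

\subsection{Polynomial evaluation at a reduced argument}

If $x\in\{0,1,-1\}$, the exact value costs at most $n$ additions. We exclude
these cases from now on.

\begin{lemma}\label{lem:reduce}
Let $(p,x)$ have size $b$. Put $j=0$ if $|x|<1$ and $j=n$ otherwise. One can
compute integers $m,q,\alpha,\beta$ of $O(b)$ bits, depending only on $x$ and
$b$, and a polynomial $f\in\Z[X]$ of degree at most $n$ with $O(b)$-bit
coefficients, such that
\[
0<|m|<q,\qquad q\ge2^{2b+8},\qquad \alpha m+\beta q=1,\qquad
f(m/q)=q\,x^{-j}p(x).
\]
If $a_0a_n\ne0$, then $|f(m/q)|\ge q/\cond(p,x)$. The cost is
$O(n\M(b)+\log w)$ if $x_2$ is a power of two. Otherwise there is an
additional cost $O(\M(b)\log b)$.
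\end{lemma}

\begin{proof}
If $|x|<1$, let $x_0=x$ and $p_0=p$. Otherwise let $x_0=1/x$ and
$p_0=X^np(1/X)$. Then $p_0(x_0)=x^{-j}p(x)$ and
$\cond(p_0,x_0)=\cond(p,x)$. Write $x_0=m_0/q_0$ in lowest terms with
$q_0\ge2$, and $p_0=\sum a'_iX^i$. Set
\[
g=\Bigl\lceil\frac{2b+8}{\lfloor\log_2q_0\rfloor}\Bigr\rceil,\qquad
m=m_0^g,\qquad q=q_0^g,\qquad
f_k=\sum_{0\le i<g}a'_{gk+i}\,m_0^iq_0^{g-i}.
\]
Then $2b+8\le\log_2q\le5b+16$, and $f=\sum f_kX^k$ satisfies
$|f_k|\le2^{2b}q$ and $f(m/q)=q\,p_0(x_0)$. If $a_0a_n\neq0$, then
$\widetilde{p_0}(x_0)\ge|a'_0|\ge1$, which gives the lower bound.

Repeated squaring gives $m$ and $q$ at cost $O(\M(b)+\log w)$. At most $n+1$
weights $m_0^iq_0^{g-i}$ are needed, and each follows from the preceding one
by a product and an exact division. So $f$ costs $O(n\M(b))$. The lowest
terms and the pair $(\alpha,\beta)$ come from two extended gcds. If $x_2$ is
a power of two, neither is needed. The lowest terms are found by removing
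trailing zeros. One of $|m|,q$ is a power of two, and Newton's iteration
inverts the other modulo this power at cost $O(\M(b)+\log w)$. An exact
division then completes the pair $(\alpha,\beta)$.
\end{proof}

From now on $m,q,\alpha,\beta$ are fixed, $\xi=m/q$, and
$\lambda=\lceil\log_2q\rceil$. An integer is \emph{short} if it has
$O(\lambda)$ bits, and a polynomial is short if its coefficients are. All
degrees will be $O(q)$, so a product of two short polynomials is short. In
each loop we check that the implied constant does not grow.

\subsection{Exact elementary operations in base $\xi$}

A polynomial $f=\sum f_iX^i\in\Z[X]$ is \emph{normal} if $0\le f_i<q$ for all
$i\ge1$. Its constant term is unrestricted. The identity
$q\xi^i=m\xi^{i-1}$ provides a carry rule.

\begin{algorithm}Normalization of a polynomial of degree at most $d$.
\begin{tabbing}
\quad\=\quad\=\kill
function $f=\algo{Normalize}(f)$\\
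\>for $i=d:-1:1$\\
\>\>$s=\lfloor f_i/q\rfloor$;\quad $f_i=f_i-sq$;\quad $f_{i-1}=f_{i-1}+sm$\\
\>end
\end{tabbing}
\end{algorithm}

\begin{lemma}\label{lem:normal}
\begin{enumerate}[i)]
\item Every $z\in q^{-d}\Z$ is the value at $\xi$ of exactly one normal
polynomial $f$. It satisfies $\deg f\le d$ and $|f_0|\le|z|+dq$.
\item Let $f$ be short, of degree at most $d$, with $1\le d\le q$. At cost
$O(d\M(\lambda))$, \algo{Normalize} computes the normal polynomial of value
$f(\xi)$. At the same cost one can compute an integer $\algo{Near}(f)$ with
$|f(\xi)-\algo{Near}(f)|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Existence is clear for $d=0$. For $d\ge1$, choose $f_d\in[0,q)$ with
$f_dm^d\equiv q^dz\pmod q$. Then $z-f_d\xi^d\in q^{1-d}\Z$, and we conclude
by induction. The bound on $f_0$ follows from $|\xi|<1$. Now let two normal
polynomials, of any degrees, have the same value. If their difference had
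positive degree, its leading coefficient would be a nonzero multiple of $q$,
because $m/q$ is a root in lowest terms. This is impossible. So the
difference is a constant, hence zero.

ii) Each carry preserves the value at $\xi$. Let $f'_i$ be coefficient $i$
after it has received its carry. Then $|f'_{i-1}|\le|f_{i-1}|+|f'_i|+q$. All
intermediate coefficients are thus bounded by $\sum|f_i|+dq$, and are short.
For \algo{Near}, run Horner's rule in the form $s_d=q^2f_d$,
$s_i=\lfloor s_{i+1}m/q\rfloor+q^2f_i$. The $s_i$ are short and
$|s_0-q^2f(\xi)|\le d\le q$. The integer nearest to $s_0/q^2$ is within
$1/2+1/q\le1$ of $f(\xi)$.
\end{proof}

So the degree of a normal polynomial is governed by the \emph{denominator}
of its value. Moreover a normal polynomial of degree at most $q$ is short
whenever its value is at most $q^{O(1)}$ in magnitude.

\begin{remark}\label{rem:illcond}
Part i) also shows how ill-conditioned an evaluation can be. Take
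$q=2^{\lfloor t/2\rfloor}$, an odd $m\in(q/2,q)$, and $1\le k\le n<q$. The
normal polynomial of value $q^{-k}+q^{-n}$ has integer coefficients below
$2^t$ in magnitude. Its condition number at $\xi\in\F$ is at least
$2^{-n-1}q^k$.
\end{remark}

\begin{lemma}\label{lem:power}
Let $1\le k\le q$ and $T\ge0$ be integers with $2^T\le q^k$. The normal
polynomial $E_{k,T}$ of value $2^Tq^{-k}$ can be computed at cost
$O(\M(k\lambda))$.
\end{lemma}

\begin{proof}
Since $\alpha\xi+\beta=1/q$, we have
$E_{1,T}=\algo{Normalize}(2^T(\alpha X+\beta))$. For $k\ge2$, put
$k'=\lceil k/2\rceil$ and $T'=\lfloor T/2\rfloor$. Then $2^{T'}\le q^{k'}$ and
\[
E_{k,T}=\algo{Normalize}\bigl(2^{T-2T'}q^{2k'-k}E_{k',T'}^{\,2}\bigr).
\]
All these normal polynomials have values in $(0,1]$, so they are uniformly
short. As $k'\le2k/3$, the costs are bounded by a geometric series.
\end{proof}

We write $E_k=E_{k,0}$. Multiplication by $E_k$ divides a value by $q^k$.

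\subsection{An EFT that halves the degree}

The splitting of Veltkamp and Dekker~\cite{Dek} cuts a floating point number
into a high part and a low part. We do the same for $f(\xi)$. The low part
will be $q^kf(\xi)$ modulo $1$. We cannot multiply $f$ by $q^k$, which is not
short. Instead we divide by $E_k$, as a power series in $\eta=1/\xi=q/m$.

Let $A=\Z[1/m]$, so that $\eta\in qA$. For $F\in\Z[Y]$, define
$\algo{Carry}_j(F)$ as follows. For $i=0,\dots,j-1$ in turn, put
$s=\lfloor F_i/q\rfloor$, subtract $sq$ from $F_i$ and add $sm$ to
$F_{i+1}$. Then discard the terms of degree at least $j$. The result has
degree less than $j$ and coefficients in $[0,q)$. Since
$q\eta^i=m\eta^{i+1}$ and $\eta^j\in q^jA$, we have
\begin{equation}\label{eq:carry}
\algo{Carry}_j(F)(\eta)\equiv F(\eta)\pmod{q^jA}.
\end{equation}
As in Lemma~\ref{lem:normal}, the cost is $O(j\M(\lambda))$ if $F$ is short
and $j\le q$.

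\begin{algorithm}Splitting of a polynomial value into two parts.
\begin{tabbing}
\quad\=\quad\=\kill
function $[h,l]=\algo{PolySplit}(f,d,k)$\\
\>$e=d-k$;\quad $F=Y^df(1/Y)$;\quad $V=Y^kE_k(1/Y)$\\
\>$G=m^k\bmod q$;\quad $j=1$\\
\>while $j<e$\\
\>\>$j=\min(2j,e)$;\quad
    $G=\algo{Carry}_j\bigl(G\,(2-(V\bmod Y^j)\,G)\bigr)$\\
\>end\\
\>$L=\algo{Carry}_e(FG)$;\quad $l^*=X^eL(1/X)$\\
\>$l=l^*-\algo{Near}(l^*)$\\
\>$h=\algo{Normalize}(f-E_k\,l)$
\end{tabbing}
\end{algorithm}

\begin{theorem}\label{thm:split}
Let $f$ be short, of degree at most $d$, and let $1\le k<d\le q$. At cost
$O(\M(d\lambda))$, \algo{PolySplit} computes normal polynomials $h$ and $l$
such that
\begin{equation}\label{eq:split}
f(\xi)=h(\xi)+q^{-k}l(\xi),\qquad \deg h\le k,\qquad \deg l\le d-k,\qquad
|l(\xi)|\le1 .
\end{equation}
\end{theorem}

\begin{proof}
We have $V(\eta)=\eta^kq^{-k}=m^{-k}$. The loop maintains
\[
V(\eta)G(\eta)\equiv1\pmod{q^jA}.
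\]
Indeed this holds for $j=1$. It is preserved because
$1-VG(2-VG)=(1-VG)^2$, while truncating $V$ and applying $\algo{Carry}_j$ do
not change values at $\eta$ modulo $q^jA$. On exit,
$G(\eta)\equiv m^k\pmod{q^eA}$. As $F(\eta)=\eta^df(\xi)$ belongs to $A$,
relation~(\ref{eq:carry}) gives
\[
L(\eta)-m^k\eta^df(\xi)\in q^eA .
\]
Multiply by $\xi^e$. Since $\xi^eL(\eta)=l^*(\xi)$, $m^k\eta^k=q^k$ and
$\xi^eq^e=m^e$, we obtain $l^*(\xi)-q^kf(\xi)\in A$. This number also lies in
$q^{-e}\Z$. Its denominator therefore divides both a power of $m$ and a power
of $q$, so it is an integer. Hence
\begin{equation}\label{eq:integer}
q^kf(\xi)-l(\xi)\in\Z .
\end{equation}

By construction $l$ is normal, $\deg l\le e$ and $|l(\xi)|\le1$. The normal
polynomial $h$ has the value $f(\xi)-q^{-k}l(\xi)$, which lies in $q^{-k}\Z$
by~(\ref{eq:integer}). So $\deg h\le k$ by Lemma~\ref{lem:normal}. This
proves~(\ref{eq:split}).

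The polynomial $E_k$ costs $O(\M(k\lambda))$, and the initial $G$ costs
$O(k\M(\lambda))$. The coefficients of $G$ stay in $[0,q)$, so the pass that
reaches precision $j$ costs $O(\M(j\lambda))$. These costs sum to
$O(\M(e\lambda))$. There remain two products of short polynomials and $O(d)$
operations on short integers.
\end{proof}

%======================================================================
\section{An \emph{a priori} cost bound for faithful and correct rounding}
\label{sec:apriori}
%======================================================================
After a splitting we must decide which half contains the leading digits.
This section shows that the decision is cheap, and derives
bound~(\ref{eq:intro1}).

\subsection{Locating the leading digits}

The high part is an integer multiple of $q^{-k}$. If that integer is small,
it is determined by its residue modulo $q$, and the guess can be checked
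exactly.

\begin{lemma}\label{lem:small}
Let $h$ be normal, of degree at most $k$, with $1\le k\le q$. Let $s$ be an
integer with $s\equiv h_km^k\pmod q$ and $|s|\le q/2$. If
$h=\algo{Normalize}(sE_k)$, then $q^kh(\xi)=s$. Otherwise
$|q^kh(\xi)|\ge q/2$.
\end{lemma}

\begin{proof}
The integer $q^kh(\xi)=\sum h_im^iq^{k-i}$ is congruent to $s$ modulo $q$.
By uniqueness of normal polynomials, it equals $s$ exactly when
$h=\algo{Normalize}(sE_k)$. If it differs from $s$, its magnitude is at least
$q-|s|\ge q/2$.
\end{proof}

In the first case the high part can be added exactly to the low part. In the
second case the low part is negligible. In both cases the degree is halved.

\begin{algorithm}Leading digits of a polynomial value.
\begin{tabbing}
\quad\=\quad\=\kill
function $[c,e]=\algo{Lead}(f,d)$\\
\>if $d=1$, return $[mf_1+qf_0,\ 1]$\\
\>$k=\lceil d/2\rceil$;\quad $[h,l]=\algo{PolySplit}(f,d,k)$\\
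\>let $s$ be the residue of $h_km^k$ modulo $q$ in $(-q/2,q/2]$\\
\>if $h=\algo{Normalize}(sE_k)$\\
\>\>$[c,e]=\algo{Lead}(l+s,\ d-k)$;\quad return $[c,\ e+k]$\\
\>else\\
\>\>return $\algo{Lead}(h,k)$
\end{tabbing}
\end{algorithm}

\begin{theorem}\label{thm:lead}
Let $f$ be short, of degree at most $d$, with $1\le d\le q/8$. At cost
$O(\M(d\lambda))$, \algo{Lead} computes a short integer $c$ and an integer
$e\in[1,d]$ such that $r=cq^{-e}$ satisfies
\begin{equation}\label{eq:lead}
|f(\xi)-r|\le\frac{4d}{q}\,|r| .
\end{equation}
In particular $c$ and $f(\xi)$ have the same sign, and $c=0$ if and only if
$f(\xi)=0$.
\end{theorem}

\begin{proof}
For $d=1$ the result is exact. Let $d\ge2$. By Theorem~\ref{thm:split} and
Lemma~\ref{lem:small}, in the first branch we have
$f(\xi)=q^{-k}(l+s)(\xi)$. In the second branch we have
$f(\xi)=(1+\delta)h(\xi)$ with $|\delta|\le2/q$. By induction $1\le e\le d$,
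and $f(\xi)$ is $r$ times at most $d$ factors $1+\delta$. Since
$(1+2/q)^d-1\le4d/q$, this proves~(\ref{eq:lead}). The claim on signs follows
from $4d/q\le1/2$.

Every polynomial passed to a recursive call is normal. In the first branch
its value is at most $q/2+1\le q$ in magnitude. In the second branch the
magnitude grows by at most $1/q$. All these values are therefore bounded by
$\max(|f(\xi)|,q)+1$, where $f$ is the initial input, and the polynomials are
uniformly short. A call with degree bound $d$ costs $O(\M(d\lambda))$, plus
one call with degree bound at most $2d/3$. The total is $O(\M(d\lambda))$.
\end{proof}

\subsection{Faithful and correct rounding}

We need a variant of the criterion of Rump, Ogita and Oishi~\cite{ROO} that
is used in~\cite{LL}. It also covers subnormal results.

\begin{lemma}\label{lem:faithful}
If $|z-y|<\frac{\uu}{4}|y|$, then $\fl(y)$ is a faithful rounding of $z$. The
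same holds in a format with no lower limit on the exponent.
\end{lemma}

\begin{proof}
Let $r=\fl(y)$ and $R=\max(|r|,|\succf(r)|)$. Then
$\succf(r)-r\ge\uu R$ and $|y|\le2R$. If $z\ge\succf(r)$, then
$z-y\ge(\succf(r)-r)/2\ge\uu|y|/4$, a contradiction. The case
$z\le\predf(r)$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:back}
Keep the notations of Lemma~\ref{lem:reduce}. Let $r=cq^{-e}\ne0$, with $c$
short and $1\le e\le n$, satisfy $|f(\xi)-r|\le(6n/q)|r|$, and let
$0\le i<2^b$. At cost $O((n+i)\M(b))$ one can compute a binary number $y$,
with a significand and an exponent of $O(b)$ bits, such that
\[
|x^ip(x)-y|<2^{-b-3}|y| .
\]
\end{lemma}

\begin{proof}
We have $x^ip(x)=x^{i+j}q^{-1}f(\xi)$ and $6n/q<2^{-b-5}$. Evaluate
$c\,q^{-e-1}x^{i+j}$ by $O(n+i)$ products and quotients, with significands of
$2b+O(1)$ bits. The exact product is then $(1+\delta)y$, where $y$ is the
computed one and $|\delta|\le2^{-b-5}$. Finally
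$(1+2^{-b-5})^2-1<2^{-b-3}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $(p,x)$ have size $b$ in the sense of~(\ref{eq:size}), with any condition
number. The sign of $p(x)$, and its correct rounding to $\F$ in any IEEE-754
rounding mode, can be computed deterministically in
\begin{enumerate}[i)]
\item $O(\M(nb))$ bit operations, if the denominator of $x$ is a power of two;
\item $O(\M(nb)+\M(b)\log b)$ bit operations, for any rational $x$;
\item $O(\rho n\log(2\rho n)+\log t)$ flop, for floating point data.
\end{enumerate}
\end{theorem}

\begin{proof}
Compute $f$ by Lemma~\ref{lem:reduce} and run $\algo{Lead}(f,n)$. This gives
the sign of $p(x)$, and we stop if $p(x)=0$. Otherwise Lemma~\ref{lem:back}
with $i=0$ gives $y$ with $|p(x)-y|<2^{-t-3}|y|$. By
Lemma~\ref{lem:faithful}, $\fl(y)$ is already faithful.

For correct rounding, round $y$ to nearest in precision $t+1$ with unbounded
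exponent. Write the result as $\mu=s2^T$, with an integer $s$ such that
$2^t\le|s|<2^{t+1}$. By Lemma~\ref{lem:faithful}, $p(x)$ lies strictly between
the two neighbours of $\mu$ in that format. The elements of $\F$ and the
midpoints of consecutive elements have at most $t+1$ significant bits. Hence
$\mu$ and the sign of $p(x)-\mu$ determine every rounding of $p(x)$. They
also determine every rounding of its product by a power of two.

It remains to find this sign. Apply Lemma~\ref{lem:reduce} to the constant
polynomial $1$, with the same degree bound $n$. This gives a short polynomial
$v$ with $v(\xi)=qx^{-j}$, a number of known sign. Since
$2^{-nb}\le|p(x)|\le2^{(n+2)b}$, we have $|T|\le(n+2)b+2$. Thus
$2^{|T|}\le q^k$ for $k=n+2$. Put $T^\pm=\max(\pm T,0)$ and
\[
W=f\,E_{k,T^-}-s\,v\,E_{k,T^+}.
\]
Then $W$ is short, its degree is at most $2n+2\le q/8$, and
\[
W(\xi)=2^{T^-}q^{-k}\,v(\xi)\,\bigl(p(x)-\mu\bigr).
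\]
So $\algo{Lead}(W,2n+2)$ gives the required sign.

As $\lambda=O(b)$ and $n\M(b)\le\M(nb)$, the total cost is
$O(\M(nb)+\log w)$, plus the gcd term of Lemma~\ref{lem:reduce} when it is
needed. With~(\ref{eq:M}) this also gives iii).
\end{proof}

\begin{remark}\label{rem:optimal}
Take $n=1$, $p=aX$, and integers $a$ and $x$ of $\lfloor t/2\rfloor$ bits.
The only faithful rounding of $p(x)$ is the exact product $ax$. So a bound
for faithful evaluation in terms of the data size $N=(n+3)b$ is also a bound
for multiplying integers of $\Omega(N)$ bits. In this sense i) is optimal,
and the two problems are equivalent. We claim no lower bound for each pair
$(n,b)$ separately.
\end{remark}

%======================================================================
\section{A dynamic test and an adaptive faithful algorithm}
\label{sec:dynamic}
%======================================================================
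Theorem~\ref{thm:main} does not profit from a moderate condition number. To
do so, we run Horner's rule on blocks of $K$ coefficients. The accumulator is
a normal polynomial of degree $K$, and \algo{PolySplit} serves as its
rounding operation. Write $f=\sum_{i=0}^{J}f^{(i)}X^{iK}$, with
$\deg f^{(i)}<K$ and $J=\lfloor n/K\rfloor$.

\begin{algorithm}Horner algorithm with $K$ digits in base $\xi$.
\begin{tabbing}
\quad\=\quad\=\kill
function $h=\algo{BlockHorner}(f,n,K)$\\
\>$h=0$\\
\>for $i=J:-1:0$\\
\>\>$[h,l^{(i)}]=\algo{PolySplit}(hX^K+f^{(i)},\ 2K,\ K)$\\
\>end
\end{tabbing}
\end{algorithm}

\begin{lemma}\label{lem:block}
Let $f$ be short, of degree at most $n$, with $1\le K\le n\le q/8$. At cost
$O((n/K)\M(K\lambda))$, \algo{BlockHorner} computes a short normal polynomial
$h$ of degree at most $K$ such that
\begin{equation}\label{eq:block}
|f(\xi)-h(\xi)|\le2n\,q^{-K}.
\end{equation}
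\end{lemma}

\begin{proof}
By Theorem~\ref{thm:split}, step $i$ replaces the value $h(\xi)$ by
$h(\xi)\xi^K+f^{(i)}(\xi)-q^{-K}l^{(i)}(\xi)$, where $|l^{(i)}(\xi)|\le1$.
Hence $|h(\xi)|\le\sum|f_i|+1$ throughout, and $h$ stays uniformly short. At
the end,
\[
f(\xi)=h(\xi)+q^{-K}\sum_{i=0}^Jl^{(i)}(\xi)\,\xi^{iK}.
\]
This gives~(\ref{eq:block}), since $J+1\le2n/K$. Each of the $J+1$ steps
costs $O(\M(K\lambda))$.
\end{proof}

As in~\cite{LL}, we obtain a running test and an \emph{a priori} condition.
Here the second guarantees the success of the first.

\begin{lemma}\label{lem:test}
Let $(p,x)$ have size $b$ with $a_0a_n\ne0$, let $f$ be given by
Lemma~\ref{lem:reduce}, and let $1\le K\le n$. Put
$[c,e]=\algo{Lead}(\algo{BlockHorner}(f,n,K),K)$ and $r=cq^{-e}$.
\begin{enumerate}[i)]
\item If $|r|\ge q^{1-K}$, then $|f(\xi)-r|\le(6n/q)|r|$.
\item If $\cond(p,x)\le q^K/2$, then $|r|\ge q^{1-K}$.
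\end{enumerate}
\end{lemma}

\begin{proof}
Relations~(\ref{eq:lead}) and~(\ref{eq:block}) give
\[
|f(\xi)-r|\le\frac{4n}{q}|r|+\frac{2n}{q}\,q^{1-K},
\]
which proves i). If $|r|<q^{1-K}$, the same inequality and $n\le q/8$ give
$|f(\xi)|<2q^{1-K}$. By Lemma~\ref{lem:reduce},
$|f(\xi)|\ge q/\cond(p,x)$. So $\cond(p,x)>q^K/2$, which proves ii).
\end{proof}

Since $e\le K$, the test $|r|\ge q^{1-K}$ needs no long arithmetic. It holds
exactly when $c\ne0$ and either $e<K$ or $|c|\ge q$. The cost of a trial
grows only logarithmically with $K$, so we square the precision after each
failure instead of doubling it.

\begin{algorithm}Adaptive evaluation.
\begin{tabbing}
\quad\=\quad\=\kill
function $[c,e]=\algo{AdaptiveLead}(f,n)$\\
\>$\Lambda=\lceil2\lambda/w\rceil$;\quad $K=1$\\
\>while $K<n$\\
\>\>$[c,e]=\algo{Lead}(\algo{BlockHorner}(f,n,K),\ K)$\\
\>\>if $|c|q^{-e}\ge q^{1-K}$, return $[c,e]$\\
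\>\>$K=\Lambda K^2$\\
\>end\\
\>return $\algo{Lead}(f,n)$
\end{tabbing}
\end{algorithm}

\begin{theorem}\label{thm:adaptive}
Let $(p,x)$ have size $b$ in the sense of~(\ref{eq:size}), and let $\kappa$ be
defined by~(\ref{eq:kappa}). Without knowledge of $\kappa$, the sign and a
faithful rounding of $p(x)$, subnormal or not, can be computed
deterministically in
\begin{enumerate}[i)]
\item $O(nb\log(b\kappa))$ bit operations, plus $O(b\log^2b)$ if the
denominator of $x$ is not a power of two;
\item $O(\rho n\log(2\rho\kappa)+\log t)$ flop, for floating point data.
\end{enumerate}
\end{theorem}

\begin{proof}
The zero polynomial is trivial. Otherwise remove the largest factor $X^i$
from $p$ and lower $n$ to the exact degree. This leaves the condition number
unchanged and does not increase $\kappa$. If a constant remains, multiply it
by $x^i$ as in the proof of Lemma~\ref{lem:back}. So we may assume $n\ge1$
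and $a_0a_n\ne0$.

Compute $f$ by Lemma~\ref{lem:reduce} and run \algo{AdaptiveLead}. By
Lemma~\ref{lem:test} or Theorem~\ref{thm:lead}, the result $r=cq^{-e}$
satisfies $|f(\xi)-r|\le(6n/q)|r|$. If $r=0$, the exact value is zero.
Otherwise Lemma~\ref{lem:back}, which restores the factor $x^i$, and
Lemma~\ref{lem:faithful} give the sign and a faithful rounding.

By~(\ref{eq:M}), the trial with parameter $K$ costs
$O(n\Lambda\log(\Lambda K))$. The same bound holds for the final call to
\algo{Lead}, where $K\ge n$. From one trial to the next $\Lambda K$ is
squared, so this bound doubles. The total is thus at most twice the last
bound. If the trial with parameter $K$ fails, then $K<n$, and
$q^K<2\cond(p,x)$ by Lemma~\ref{lem:test}. Hence $K\le\kappa$. The last value
of $\Lambda K$ is therefore at most $(\Lambda\kappa)^2$, and the total cost
is $O(n\Lambda\log(\Lambda\kappa))$.

This absorbs the terms $O(n\M(b))$ of Lemmas~\ref{lem:reduce}
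and~\ref{lem:back}, with $n$ the original degree. Finally $\Lambda=O(b)$ in
the bit model and $\Lambda=O(\rho)$ in the flop model.
\end{proof}

\begin{remark}
Theorem~\ref{thm:adaptive} is stated for faithful rounding only. A
well-conditioned value may lie extremely close to a rounding boundary, and
$\kappa$ does not measure that distance. Correct rounding is covered by
Theorem~\ref{thm:main}.
\end{remark}

%======================================================================
\section{An example and a comparison of costs}
%======================================================================
\subsection{One step of the search}

The proofs of Theorem~\ref{thm:split} and Lemma~\ref{lem:small} do not need a
large $q$, so one step can be followed by hand. Take $\xi=7/10$. Then
$E_1=3X-2$ and $E_2=9X^2+8X-10$, with values $0.1$ and $0.01$. Let
\[
f=3X^4+4X^3+6X^2-5,\qquad f(\xi)=0.0323,\qquad \cond(f,\xi)\approx311 .
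\]
The call $\algo{PolySplit}(f,4,2)$ finds $G=9+8Y$ and $L=7+4Y$, and returns
\[
h=7X^2+8X-9,\qquad l=7X^2+4X-6,
\]
with values $0.03$ and $0.23$. The residue of $h_2m^2=343$ is $s=3$, and
$\algo{Normalize}(3E_2)=h$. Hence
\[
f(\xi)=10^{-2}\,(7\xi^2+4\xi-3)
\]
exactly. The new polynomial has half the degree and a condition number
below~$3$.

\subsection{Operation counts}

Table~\ref{tab:cost} compares orders of growth. It does not predict running
times: our algorithms rely on fast multiplication, and we expect the
compensated algorithms to remain faster when $\kappa$ is small.

\begin{table}[ht]
\caption{Order of the number of flop for a faithful result, when
$\rho=O(1)$, $\kappa\ge2$ and $\log_2 t\le n<2^t$.}\label{tab:cost}
\begin{center}
\begin{tabular}{lcc}
Method & given $\kappa$ & worst case\\ \hline
Horner in multiple precision & $n\kappa$ & $n^2$\\
Truncated binary splitting & $n\log^2\kappa$ & $n\log^2n$\\
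Theorem~\ref{thm:adaptive} & $n\log\kappa$ & $n\log n$
\end{tabular}
\end{center}
\end{table}

%======================================================================
\section{Conclusion}
%======================================================================
For data of size $b$ and a floating point argument, the sign and the
correctly rounded value of a polynomial cost a constant number of
multiplications of $nb$-bit integers, however severe the cancellation. A
faithful value can be computed adaptively, at a cost per coefficient that
grows at most like the double logarithm of the condition number. This
answers both closing questions of~\cite{LL}.

Our bounds contain the factor $b$, hence the spread of the exponents. This
spread is bounded in each IEEE-754 format. When it is large and the
cancellation is mild, however, the earlier methods have the better bound. We
do not know whether $O(n\log n)$ flop suffice independently of the exponents.
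It also remains to determine by experiment the degree and the condition
number from which the splitting pays off.

\end{document}
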